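# HÖLDER STABILITY OF STOCHASTIC MULTIOBJECTIVE PROBLEMS CAN DETERIORATE DOUBLY EXPONENTIALLY WITH THE NUMBER OF COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Liang gave conditions under which the Pareto solutions and M-stationary points of a stochastic multiobjective optimization problem with complementarity constraints (SMOPCC) are upper semi-continuous in the probability measure. We ask how far this can be improved to a Hölder estimate with exponent $1/L$. The true problem is assumed to have $s\ge2$ strongly convex quadratic objectives and $m\ge1$ affine complementarity constraints on a polytope in $\mathbb R^n$. If the feasible set is Lipschitz stable and $n\ge10^5s^2$, the worst $L$ for the distance from perturbed Pareto solutions to the true weak Pareto set is $n^{\Theta(s\min\{s,2^m\})}$. For fixed $s>2^{m+1}$, the power of $n$ is $(2^m-1)s-O(4^m)$. For M-stationary points with bounded multipliers and fixed $s$, the worst $L$ has order $n^{s-1}$, whatever $m$ is. The lower bounds need only deterministic constraints and one random sign, and they carry over to sample average approximation (SAA).

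**Key words:** *SMOPCC, Hölder stability, lower bounds, Pareto solutions, stationary points.*

**Mathematics Subject Classification:** *90C15, 90C29, 90C31, 90C33.*

## 1 Introduction

Decision problems with several criteria and an equilibrium condition often depend on a distribution that is known only approximately. A model for such problems, studied in [10, 11], is

$$\begin{array}{ll}\min&\mathbb E_P[f(z,\xi)]\\ \text{s.t.}&z\in Z,\quad 0\le\mathbb E_P[G(z,\xi)]\perp\mathbb E_P[H(z,\xi)]\ge0,\end{array}\tag{1.1}$$

where $Z\subset\mathbb R^n$ and $f,G,H$ take values in $\mathbb R^s,\mathbb R^m,\mathbb R^m$. Liu and Liang [11] established upper semi-continuity of its optimal solutions and M-stationary points with respect to $P$. They give no rate for optimal solutions, and their Lipschitz estimate for stationary points assumes metric regularity.

We study the rates available without that assumption when the true objectives are strongly convex quadratics and the true constraints are affine. If $s=1$ or $m=0$, and the feasible set is Lipschitz stable, quadratic growth gives the Hölder exponent $1/2$ for optimal solutions. The deterioration found below therefore needs both features of (1.1).

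Hölder stability of Pareto solutions follows from growth conditions [2]. For polynomial data, explicit exponents are known for vector optimization [12] and for inequality systems [1, 8, 9]. The guaranteed values of $L$ grow at least exponentially in $n$. The standard lower bound for polynomial systems is the chain $a_{j+1}=a_j^d$ of [7, Example 1]. We know of no earlier lower bounds for the strongly convex model considered here, nor of results identifying the role of $m$.

Our contributions are the following.

1. For optimal solutions, with a Lipschitz stable feasible set and $n\ge10^5s^2$, the worst $L$ is $n^{\Theta(s\min\{s,2^m\})}$. Thus $L$ grows doubly exponentially in $m$ until $2^m$ reaches $s$. The examples satisfy linear independence of the active gradients, strict complementarity, and the hypotheses of [11, Theorem 3.5].

2. For M-stationary points with bounded multipliers and fixed $s$, the worst $L$ has order $n^{s-1}$ for every $m\ge1$. In the worst case, optimal solutions can thus be much less stable than stationary points.

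3. In examples with exponent $1/L$, SAA converges no faster than $N^{-1/(2L)}$, and its exponential rate at accuracy $\epsilon$ is $O(\epsilon^{2L})$.

The construction places a chain inside each of many branches of the feasible set and composes these chains through domination. The obstacle is that strongly convex quadratics generate a restricted class of weighted optimal value functions, which contains no polynomial of degree above two. Lemma 3.4 shows that the class nevertheless reproduces the required polynomials along a product of spheres.

Section 2 contains definitions and two error bound tools. Section 3 proves the stability bounds, and Section 4 treats empirical measures.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Delta$ for the unit simplex in $\mathbb R^s$, and $\nabla f$ for the transposed Jacobian. The deviation is $\mathbb D(\mathcal C,\mathcal D)=\sup_{z\in\mathcal C}\operatorname{dist}(z,\mathcal D)$, taken as zero for empty $\mathcal C$, and $\mathbb H$ is the Hausdorff distance. Positive constants $c,C$ may depend on the problem, whereas $c_s,C_s$ depend only on $s$.

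Put $f^Q=\mathbb E_Q[f(\cdot,\xi)]$ and define $G^Q,H^Q$ likewise. We consider measures for which these functions are continuously differentiable. As in [11], $\mathbf D_o(Q,P)$ is the largest uniform distance on $Z$ between corresponding components of $(f^Q,G^Q,H^Q)$ and $(f^P,G^P,H^P)$. The distance $\mathbf D^\#(Q,P)$ also includes their first partial derivatives.

### 2.1 Optimal solutions and stationary points

Let $\mathcal F(Q)$, $S_o(Q)$ and $\bar S_o(Q)$ be the feasible, Pareto and weak Pareto sets of (1.1) under $Q$. A point $z\in Z$ belongs to the set $S_s(Q)$ of *M-stationary points* if there are $\tau\in\Delta$ and $u,v\in\mathbb R^m$ such that

$$0\in\nabla f^Q(z)\tau-\nabla G^Q(z)u-\nabla H^Q(z)v+\mathcal N_Z(z)$$

and, for each $i$, one of the following holds:

$$\begin{gathered}G_i^Q(z)=0\le H_i^Q(z),\ v_i=0;\qquad H_i^Q(z)=0\le G_i^Q(z),\ u_i=0;\\ G_i^Q(z)=H_i^Q(z)=0,\ u_i,v_i\ge0.\end{gathered}\tag{2.1}$$

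Problem (1.1) has *type $(n,m,s)$* at $P$ if it is feasible, $Z$ is a polytope, every $f_j^P$ is a strongly convex quadratic, $G^P$ and $H^P$ are affine, and there are at most $n$ variables, $m$ complementarity pairs and $s$ objectives.

**Assumption 2.1.** For small $\mathbf D_o(Q,P)$, the set $\mathcal F(Q)$ is nonempty and $\mathbb H(\mathcal F(Q),\mathcal F(P))\le C\,\mathbf D_o(Q,P)$.

**Assumption 2.2.** For small $\mathbf D^\#(Q,P)$, every point of $S_s(Q)$ has multipliers with $\|(u,v)\|\le C$.

The first assumption follows from the conclusion of [11, Proposition 3.3]. The second corresponds to the boundedness condition in [11, Theorem 3.6].

**Definition 2.3.** $L_o(n,m,s)$ is the infimum of the numbers $L\ge1$ such that every problem of type $(n,m,s)$ satisfying Assumption 2.1 obeys

$$\mathbb D(S_o(Q),\bar S_o(P))\le C\,\mathbf D_o(Q,P)^{1/L}$$

whenever $\mathbf D_o(Q,P)$ is small. We define $L_s(n,m,s)$ in the same way, using Assumption 2.2, $\mathbb D(S_s(Q),S_s(P))$ and $\mathbf D^\#$.

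### 2.2 Error bounds

For $K\ge1$ and $D\ge2$, put $R(K,D)=D(3D-3)^{K-1}$.

**Lemma 2.4.** *Let $p,p_0$ be polynomials on an affine space of dimension at most $K$. Suppose that $\deg p\le D$ and that $p_0>0$ on a compact set $\Theta$. Put $\Lambda=p/p_0$ and $R=R(K,D)$. Then $|\Lambda|^{1-1/R}\le C\|\nabla\Lambda\|$ at all points of $\Theta$ where $|\Lambda|$ is sufficiently small.*

*Proof.* D'Acunto and Kurdyka [3] proved that $|p|^{1-1/R}\le C\|\nabla p\|$ near every zero of $p$. By compactness, this holds on $\Theta$ wherever $|p|$ is small. In $\nabla\Lambda=\nabla p/p_0-p\nabla p_0/p_0^2$, the second term is $O(|p|)$ and can be absorbed. □

The next lemma is the usual slope criterion; compare [8, Lemma 4.1].

**Lemma 2.5.** *Let $g$ be continuous on a closed set $F$, and let $R\ge1$. Suppose that $g(z)^{1-1/R}\le C\eta$ whenever $\eta>0$, $0<g(z)\le\gamma_0$, and $z$ locally minimizes $g+\eta\|\cdot-z\|$ on $F$. Then every $z_0\in F$ with $0<g(z_0)\le\gamma_0$ lies within $2CR\,g(z_0)^{1/R}$ of a point of $F$ where $g\le0$.*

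*Proof.* Put $\epsilon=1/(2CR)$ and let $z$ minimize $g_+^{1/R}+\epsilon\|\cdot-z_0\|$ on $F$. Then $g(z)\le g(z_0)$ and $\epsilon\|z-z_0\|\le g(z_0)^{1/R}$. If $g(z)>0$, convexity of $x^R$ gives

$$g(z')\ge g(z)-R\epsilon\,g(z)^{1-1/R}\|z'-z\|$$

for $z'\in F$ near $z$. The hypothesis then yields $1\le CR\epsilon$, which is false. □

## 3 Hölder Stability of SMOPCC

Let $P_\delta$ be the distribution on $\{-1,1\}$ with mean $\delta$.

**Definition 3.1.** A problem of type $(n,m,s)$ at $P_0$ is an *$L$-example* if:

- The constraints are deterministic, and $f_j(z,\xi)=f_j^{P_0}(z)-\xi z_1$ for all $j$.
- At every feasible point, $G+H>0$ and the gradients of the active constraints, including those of $Z$, are linearly independent.
- $S_o(P_0)=\bar S_o(P_0)$, and for some $c,\delta_0>0$,

$$\mathbb D(S_o(P_\delta),S_o(P_0))\ge c\,\delta^{1/L},\qquad0<\delta\le\delta_0.\tag{3.1}$$

Here both $\mathbf D_o(P_\delta,P_0)$ and $\mathbf D^\#(P_\delta,P_0)$ are $O(|\delta|)$. Hence an $L$-example shows that $L_o(n,m,s)\ge L$.

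### 3.1 Optimal solutions

Fix a simplex $\Sigma\subset\mathbb R^k$ containing $[-1,1]^k$ in its interior. A *pencil of order $\nu$* is an affine map $A$ from $\mathbb R^k$ to the symmetric $\nu\times\nu$ matrices that is positive definite on $\Sigma$. It *represents* the functions

$$W(a)=\tfrac12b(a)^TA(a)^{-1}b(a)+\ell(a),\qquad b,\ell\text{ affine}.$$

Nonnegative multiples are represented by the same pencil, and sums by direct sums. The identity $I_k$ represents every convex quadratic polynomial.

We first turn such functions into a problem. Selecting among $2^m$ alternatives by $m$ binary variables is a familiar device; see [14].

**Proposition 3.2.** *Let $A$ be a pencil of order $\nu$ and let $1\le r\le2^m-1$. Suppose that $I_k\oplus A$ represents $W_0,\dots,W_r$ and that $A$ represents $W_0-\frac12\|a\|^2$. For $t\in\Sigma$, put*

$$g_{il}(t)=\min_{a\in\Sigma}\{W_l(a)-W_i(t)-\nabla W_i(t)^T(a-t)\},\qquad g(t)=\max_{1\le l\le r}g_{0l}(t).$$

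*Assume, for some $t^*\in\operatorname{int}\Sigma$:*

*(a) $g(t)>0$ for all $t\ne t^*$ near $t^*$;*

*(b) there are $t(\epsilon)\to t^*$, as $\epsilon\downarrow0$, with $\|t(\epsilon)-t^*\|\ge\epsilon$ and $g(t(\epsilon))\le C\epsilon^L$;*

*(c) $g_{ir}>0$ on $\partial\Sigma$ for $0\le i<r$.*

*Then there is an $L$-example of type $(k+\nu+2^m+m,\ m,\ k+1)$.*

*Proof.* *The problem.* Put $\tilde A=I_k\oplus A$ and let $b_i,\ell_i$ be the data representing $W_i$. We may take the first $k$ entries of $b_0(a)$ to be $a$. For $r<i<2^m$, repeat the data of $W_r$.

The variable is $z=(\lambda,w,x)\in\mathbb R^{2^m}\times\mathbb R^{k+\nu}\times\mathbb R^m$, with $\lambda$ indexed from $0$. Let $\operatorname{ham}_i(x)$ be the affine function that equals, on $\{0,1\}^m$, the Hamming distance to the binary expansion of $i$. Take $G=x$ and $H=\mathbf1-x$, and define $Z$ by

$$-1\le x_l\le2,\qquad\max\{0,1-2\operatorname{ham}_i(x)\}\le\lambda_i\le2,\qquad\|w\|_\infty\le B.$$

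Here $B>\|\tilde A(a)^{-1}b_i(a)\|_\infty$ for all $i$ and $a\in\Sigma$. Set

$$\begin{aligned}f_a(z)={}&\tfrac12w^T\tilde A(a)w-\sum_i\lambda_i\big(b_i(a)^Tw+\ell_i(a)\big)\\&+K\Big(\sum_i(\lambda_i^2+\lambda_i)-2\Big)+\sum_lx_l(x_l-1).\end{aligned}$$

The objectives are $f_a(z)-\xi\lambda_0$, where $a$ runs through the $k+1$ vertices of $\Sigma$. Denote their means under $P_0$ by $f_j$. Since $f_a$ is affine in $a$, the convex combinations of the $f_j$ are the functions $f_a$ with $a\in\Sigma$. For large $K$, all objectives are strongly convex and strictly increasing in each $\lambda_i$ on $Z$.

At a feasible point, $x$ is the binary expansion of some $i$. At most one bound on each variable is active, and the corresponding gradients form a triangular system. They are therefore independent.

Unless $\lambda$ is the unit vector with index $i$, lowering it to that vector improves all objectives. We may thus restrict attention to the boxes $B_i$ on which $x$ and $\lambda$ have these values.

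*Domination.* On $B_i$, the function $f_t$ has minimum $-W_i(t)$ and a unique minimizer $z_i(t)$, with $w=\tilde A(t)^{-1}b_i(t)$. In particular,

$$\|z_0(t)-z_0(t')\|\ge\|t-t'\|.\tag{3.2}$$

The affine function $a\mapsto f_a(z_i(t))$ majorizes $-W_i$ near $\Sigma$ and touches it at $t$, so it is the tangent of $-W_i$ at $t$. The minimax theorem gives

$$g_{il}(t)=\max_{z\in B_l}\min_j\big(f_j(z_i(t))-f_j(z)\big).\tag{3.3}$$

By convexity, a point of $\bar S_o(P_0)\cap B_0$ equals $z_0(t)$ for some $t\in\Sigma$. By (3.3), this $t$ satisfies $g(t)\le0$.

Under $P_\delta$, all objectives decrease by $\delta$ on $B_0$ and are unchanged on the other boxes. Hence $z_0(t)\in S_o(P_\delta)$ whenever $g(t)<\delta$. By (b), this applies to $t(\epsilon)$ with $\delta=2C\epsilon^L$. Distinct boxes are at distance at least one, so (a) and (3.2) give $\operatorname{dist}(z_0(t(\epsilon)),\bar S_o(P_0))\ge\epsilon$ for small $\epsilon$. This proves (3.1).

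*Weak Pareto points.* Suppose that $z\in\bar S_o(P_0)$ and $z'\in B_i$ satisfy $f(z')\le f(z)$ and $f(z')\ne f(z)$. Then $\max_{B_i}\min_j(f_j(z)-f_j(\cdot))=0$. By the minimax theorem, $f_a(z)=-W_i(a)$ for some $a\in\Sigma$. Consequently $z'=z_i(a)$ and $f_a(z')=f_a(z)$, which forces $a\in\partial\Sigma$.

If $i<r$, then (c) and (3.3) show that $z'$, and hence $z$, is strictly dominated. This is impossible, so $f_a(z)=-W_r(a)$. For $l<r$ we have $W_r(a)-W_l(a)\ge g_{lr}(a)>0$, and therefore $z\notin B_l$. Thus $z=z_l(a)$ for some $l\ge r$, giving the contradiction $f(z)=f(z')$. □

One complementarity constraint accommodates one chain.

**Theorem 3.3.** *For $k\ge1$ and $d\ge2$, there is a $2d^k$-example of type $(2k(d+1)+3,\ 1,\ k+1)$.*

*Proof.* Choose distinct numbers $\zeta_0,\dots,\zeta_{2d}>\max_\Sigma\|a\|$ and put $a_{k+1}=0$. Expanding the $j$th summand in partial fractions with respect to $a_j$, we obtain

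$$\psi(a):=\sum_{j=1}^k\frac{(a_{j+1}-a_j^d)^2}{\prod_{l=0}^{2d}(\zeta_l-a_j)}=\sum_{\iota=1}^{k(2d+1)}\varepsilon_\iota\frac{\ell_\iota(a)^2}{\alpha_\iota(a)}.\tag{3.4}$$

Here $\varepsilon_\iota=\pm1$, the functions $\ell_\iota,\alpha_\iota$ are affine, and $\alpha_\iota>0$ on $\Sigma$. Take $A=\operatorname{diag}(\alpha_\iota)$ and

$$W_0=\tfrac12\|a\|^2+\sum_{\varepsilon_\iota=-1}\ell_\iota^2/\alpha_\iota,\qquad W_1=W_0+\psi.$$

Since $W_0-\frac12\|a\|^2$ is convex,

$$\min_{a\in\Sigma}\{\tfrac12\|a-t\|^2+\psi(a)\}\le g(t)\le\psi(t).$$

As $\psi>0$ on $\Sigma\setminus\{0\}$, conditions (a) and (c) hold with $t^*=0$. The points $t(\epsilon)=(\epsilon,\epsilon^d,\dots,\epsilon^{d^{k-1}})$ give (b). □

Composing chains requires control of each $W_i$, and not only of differences. General symmetric realizations of rational functions [6] use indefinite pencils, which would destroy convexity. The following lemma provides a definite substitute.

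Split the coordinates of $a\in\mathbb R^k$ into blocks $y$ of dimensions between $2$ and $q$. Put

$$\vartheta(a)=\sum_y(\|y\|^2-1)^2,\qquad\mathbb S=\{\vartheta=0\}\subset\operatorname{int}\Sigma.$$

Let $\mathcal P_D$ consist of the polynomials $\sum_{j=1}^k\sum_{l=1}^q\chi_{jl}(a_j)\ell_{jl}(a)^2$, where $\deg\chi_{jl}\le D$ and each $\ell_{jl}$ is an affine function of a single block.

**Lemma 3.4.** *For $D\ge1$, there is a pencil $A$ of order $2^q(D+1)(q^2+q+1)k$ with the following property. For every $\pi\in\mathcal P_D$ there is a function $\hat\pi$, the sum of a quadratic polynomial and a function represented by $A$, such that*

$$\hat\pi\ge\pi+\vartheta\ \text{ on }\Sigma,\qquad\hat\pi=\pi\ \text{ on }\mathbb S.$$

*Proof.* *A pencil for one coordinate.* Let $a_j$ belong to the block $y$, and write $\varrho=\|y\|$ and $a_j=\varrho\cos\theta$. The regular representation of the real Clifford algebra supplies $q-1$ anticommuting skew-symmetric matrices of order $2^{q-1}$ with square $-I$. Assign distinct ones $E_l$ to the other coordinates of $y$, and put $X=a_jI+\sum_{l\ne j}a_lE_l$. Then

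$$X^TX=\varrho^2I,\qquad X+X^T=2a_jI.$$

For $\varrho>0$, the matrix $Y=X/\varrho$ is orthogonal and satisfies $Y^i+Y^{-i}=2\cos(i\theta)I$.

Let $T$ be the upper shift matrix with indices $0,\dots,D$, and let $J(x)=I-x(T+T^T)$. Fix $0<\zeta<\zeta'$ with $2\zeta'\max_\Sigma\|a\|<1$. The matrix

$$A_\zeta(a)=I-\zeta(T\otimes X+T^T\otimes X^T)$$

is conjugate to $J(\zeta\varrho)\otimes I$ by the orthogonal matrix $\operatorname{diag}(I,Y,\dots,Y^D)$. Hence it is a pencil. For $v\in\mathbb R^{D+1}$ and a fixed unit vector $\mathbf e$,

$$U_{\zeta,v}:=(v\otimes\mathbf e)^TA_\zeta^{-1}(v\otimes\mathbf e)=\sum_{i,l}v_iv_l\,\big(J(\zeta\varrho)^{-1}\big)_{il}\cos((i-l)\theta).$$

Both statements also hold at $\varrho=0$.

Put $A_j=A_\zeta\oplus A_{\zeta'}$, which has order $2^q(D+1)$, and $U=U_{\zeta,v}+U_{\zeta',v'}$. At $v=v'=(1,0,\dots,0)$ we have $U=\Gamma(\varrho^2)$, where $\Gamma$ is a power series with positive coefficients.

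*Matching a polynomial to first order.* Consider the map

$$(v,v')\longmapsto(U,\partial_\varrho U)\big|_{\varrho=1}$$

into pairs of cosine polynomials of degree at most $D$. Both spaces have dimension $2D+2$. Let $\gamma_i(x)=(J(x)^{-1})_{0i}$. At $v=v'=(1,0,\dots,0)$, the derivatives with respect to $v_i$ and $v_i'$ are

$$2\big(\gamma_i(\zeta),\zeta\gamma_i'(\zeta)\big)\cos(i\theta),\qquad2\big(\gamma_i(\zeta'),\zeta'\gamma_i'(\zeta')\big)\cos(i\theta).$$

The coefficients of $\gamma_i$ count walks from $0$ to $i$ on a path. They are nonnegative, and those of degrees $i$ and $i+2$ are positive. Therefore $x\gamma_i'(x)/\gamma_i(x)$ is strictly increasing on $(0,1/2)$. The two derivatives are thus independent for each $i$, and the differential of the map is invertible.

If $\deg\chi\le D$, then $\chi(\varrho\cos\theta)$ and its $\varrho$-derivative are cosine polynomials of degree at most $D$. By the inverse function theorem and Taylor's formula, there are $\eta>0$ and $v,v'$ with

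$$U=\Gamma(\|y\|^2)+\eta\chi(a_j)+O(\vartheta)\quad\text{on }\Sigma.$$

*Multiplying by a square.* Let $\ell=\mathbf c^T(1,y')$ for some block $y'$. Completing $\mathbf c$ to an orthogonal basis of vectors of equal length gives at most $q$ affine functions $\ell_i$ with

$$\ell^2+\sum_i\ell_i^2=\|\mathbf c\|^2(1+\|y'\|^2).$$

Then $q+1$ copies of $A_j$ represent

$$\eta^{-1}\Big(\ell^2U+\sum_i\ell_i^2\,\Gamma(\|y\|^2)\Big)=\chi(a_j)\ell^2+\eta^{-1}\|\mathbf c\|^2(1+\|y'\|^2)\Gamma(\|y\|^2)+O(\vartheta).$$

Expanding the middle term to first order in $(\|y\|^2,\|y'\|^2)$ at $(1,1)$ shows that it is a quadratic polynomial plus $O(\vartheta)$. Summing over the terms of $\pi$, we represent $\pi+O(\vartheta)$ up to a quadratic polynomial.

Finally, add a large multiple of

$$\sum_y\big(\Gamma(\|y\|^2)-\Gamma(1)-\Gamma'(1)(\|y\|^2-1)\big).$$

This sum vanishes on $\mathbb S$ and is at least $\frac12\Gamma''(0)\vartheta$. In all, $q(q+1)+1$ copies of each $A_j$ suffice, independently of $\pi$. □

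We can now prove the main lower bound.

**Theorem 3.5.** *Let $r,p\ge1$ and $q,d\ge2$ be integers. Put $k=2r+pq$ and $M=2d^{\,p(q-1)+1}$. There is an $M^r$-example of type*

$$\big(10\cdot4^qkd,\ \lceil\log_2(r+1)\rceil,\ k+1\big).$$

*Proof.* *The chains.* Split $a$ into $r$ *signal blocks* $a^{(1)},\dots,a^{(r)}\in\mathbb R^2$ and $p$ *work blocks* in $\mathbb R^q$. In each block, let $\mathbf e$ be the first unit vector. Let $t^*$ have all blocks equal to $\mathbf e$.

List the coordinates of the work blocks, omitting the first of each block, as $\omega_1,\dots,\omega_h$, where $h=p(q-1)$. Write $y_j$ for the block containing $\omega_j$.

Fix $i\in\{1,\dots,r\}$ and $0<\kappa\le1/2$. Let $\omega_0$ be the second coordinate of $a^{(i)}$. For a work block $y$, let $u_y\perp\mathbf e$ have the entry $\kappa\omega_{j-1}^d$ in the position of each $\omega_j$ belonging to $y$. The stereographic map

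$$\operatorname{st}(u)=\frac{(1-\|u\|^2)\mathbf e+2u}{1+\|u\|^2},\qquad u\perp\mathbf e,$$

takes values in the unit sphere and satisfies

$$(1+\|u\|^2)\|y-\operatorname{st}(u)\|^2=\|y-\mathbf e\|^2-4y^Tu+\|u\|^2\|y+\mathbf e\|^2.$$

Hence the nonnegative function

$$\Omega_i^\kappa=\tfrac12\sum_{y\text{ work}}(1+\|u_y\|^2)\|y-\operatorname{st}(u_y)\|^2+\kappa\omega_h^{2d}$$

equals $\frac12\sum_{y\text{ work}}\|y-\mathbf e\|^2+\kappa\pi_i'+\kappa^2\pi_i''$, where

$$\pi_i'=\omega_h^{2d}-2\sum_{j=1}^h\omega_{j-1}^d\omega_j,\qquad\pi_i''=\tfrac12\sum_{j=1}^h\omega_{j-1}^{2d}\|y_j+\mathbf e\|^2.$$

Both polynomials belong to $\mathcal P_{2d}$; for the first, use $4\omega_j=(\omega_j+1)^2-(\omega_j-1)^2$. Let $\hat\Omega_i^\kappa$ be obtained by replacing them with $\hat\pi_i',\hat\pi_i''$ from Lemma 3.4.

The equations $y=\operatorname{st}(u_y)$ imply $\omega_j=2\kappa\omega_{j-1}^d/(1+\|u_{y_j}\|^2)$. This gives two facts.

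**(F1)** We have $\hat\Omega_i^\kappa\ge0$ on $\Sigma$. At a zero, $a\in\mathbb S$ and $\omega_h=\dots=\omega_0=0$, so every work block equals $\mathbf e$.

**(F2)** Given unit signal blocks, there are unit work blocks with $\|y-\mathbf e\|=O(|\omega_0|^d)$ and $\hat\Omega_i^\kappa\le\kappa|\omega_0|^M$.

For (F2), Brouwer's theorem on the product of unit balls solves the equations $y=\operatorname{st}(u_y)$. The resulting point lies in $\mathbb S$ and satisfies $|\omega_j|\le|\omega_{j-1}|^d$ and $\|y-\mathbf e\|\le2\|u_y\|$.

*The value functions.* With $\mathbf e'=(\sqrt{1-\kappa^2},\kappa)$, define

$$\begin{aligned}W_0&=\tfrac12\|a\|^2,\qquad W_r=W_0+\kappa_0\hat\Omega_r^{1/2},\\ W_i&=W_0+\kappa\hat\pi_i'+\kappa^2\hat\pi_i''+(\mathbf e-\mathbf e')^Ta^{(i+1)}\qquad(1\le i<r).\end{aligned}$$

The superscript $1/2$ denotes the parameter value. Choose first $\kappa_0>0$ and then $\kappa$ small. The quadratic polynomial parts are then convex, so $I_k\oplus A\oplus A$ represents all these functions, with $A$ from Lemma 3.4. Moreover,

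$$g_{0i}(t)=\min_{a\in\Sigma}\{\tfrac12\|a-t\|^2+W_i(a)-W_0(a)\}.\tag{3.5}$$

For $t\in\mathbb S$ and $1\le i<r$, the expression in braces equals

$$\hat\Omega_i^\kappa(a)+\tfrac12\sum_{l\ne i+1}\|a^{(l)}-t^{(l)}\|^2+\tfrac12\|a^{(i+1)}-\mathbf e'\|^2+\sum_y(\mathbf e-y(t))^Ty(a).\tag{3.6}$$

The last sum runs over the work blocks and signal block $i+1$, and $y(t),y(a)$ denote the corresponding blocks of $t,a$. We verify the conditions of Proposition 3.2.

*Condition (a).* Suppose that $\|t-t^*\|<1$ and $g(t)\le0$. By (3.5), $\hat\Omega_r^{1/2}(t)=0$. By (F1), $t\in\mathbb S$, its work blocks equal $\mathbf e$, and $t^{(r)}=\mathbf e$.

Suppose inductively that $t^{(i+1)}=\mathbf e$. The last sum in (3.6) vanishes, and the other terms are nonnegative. Since $g_{0i}(t)\le0$, a minimizer satisfies $a^{(i)}=t^{(i)}$ and $\hat\Omega_i^\kappa(a)=0$. Now (F1) gives $t^{(i)}=\mathbf e$. Thus $t=t^*$.

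*Condition (b).* Put $\epsilon_1=\epsilon$ and $\epsilon_{i+1}=2\epsilon_i^M$. Give $t=t(\epsilon)$ the signal blocks $(\sqrt{1-\epsilon_i^2},\epsilon_i)$ and the work blocks that (F2) supplies for $\hat\Omega_r^{1/2}$. Then $t\in\mathbb S$, $t\to t^*$ and $\|t-t^*\|\ge\epsilon$. Taking $a=t$ in (3.5) gives

$$g_{0r}(t)\le\kappa_0\epsilon_r^M=O(\epsilon^{M^r}).$$

For $i<r$, take $a^{(i+1)}=\mathbf e'$, keep the other signal blocks of $t$, and use the work blocks that (F2) supplies for $\hat\Omega_i^\kappa$. By (3.6),

$$g_{0i}(t)\le\kappa\epsilon_i^M+\epsilon_{i+1}^2-\kappa\epsilon_{i+1}+O(\epsilon_r^d)=-\tfrac\kappa2\epsilon_{i+1}+O(\epsilon_{i+1}^2).$$

This is negative for small $\epsilon$.

*Condition (c).* By (3.5) and (F1), $g_{0r}$ has a positive minimum on $\partial\Sigma$. For $i<r$, we have $W_i\to W_0$ in $C^1(\Sigma)$ as $\kappa\to0$, while $W_r$ stays fixed. Hence $g_{ir}\to g_{0r}$ uniformly, and (c) holds for small $\kappa$.

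*The dimension.* For $m=\lceil\log_2(r+1)\rceil$ we have $2^m+m\le3r$. Since $q^2+q+1\le2^{q+1}-1$ and $2(2d+1)\le5d$, the number of variables is at most

$$k+2^{q+1}(2d+1)(q^2+q+1)k+3r\le10\cdot4^qkd.\qquad\square$$

The upper bound combines three known ideas: the merit function of [13], the lifting by convex multipliers in [8, 9], and the elimination of variables through linear systems, as in the study of quadratic maps with few components [5].

Write $f=f^P$, and let $\mu$ be a common modulus of strong convexity. For an affine subspace $E$ and $\sigma$ near $\Delta$, let $z_E(\sigma)$ and $V_E(\sigma)$ be the minimizer and minimum of $\sigma^Tf$ on $E$. Then $\nabla V_E(\sigma)=f(z_E(\sigma))$. By Cramer's rule, $z_E$ and $V_E$ have a common denominator of degree at most $n$ that is positive on $\Delta$. Their numerators have degrees at most $n$ and $n+1$, respectively.

**Theorem 3.6.** *Let $m\ge1$, $s\ge2$ and $\rho=\min\{2^m-1,s\}$. Then $L_o(n,m,s)\le(15\rho n)^{\rho s-1}$.*

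*Proof.* The set $\mathcal F(P)$ is a union of at most $2^m$ nonempty polytopes $F_i$. The functions

$$g_i(z)=\max_{z'\in F_i}\min_j\big(f_j(z)-f_j(z')\big)$$

are Lipschitz on $Z$. A feasible point is weakly Pareto exactly when all of them are nonpositive there.

Let $\delta=\mathbf D_o(Q,P)$ be small and $z^Q\in S_o(Q)$. By Assumption 2.1, there is $z^\circ\in\mathcal F(P)$ within $O(\delta)$ of $z^Q$, say $z^\circ\in F_0$. Every point of $\mathcal F(P)$ is within $O(\delta)$ of a point of $\mathcal F(Q)$, which does not strictly dominate $z^Q$ under $Q$. Hence $g_i(z^\circ)\le C\delta$ for all $i$.

*The other branches.* Put $g=\max_{i\ne0}g_i$ and $R=R(\rho s-1,(\rho+2)n+2)$. We claim that some $z'\in F_0$ satisfies

$$g(z')\le0,\qquad\|z'-z^\circ\|\le C\delta^{1/R}.\tag{3.7}$$

If there is no other branch, take $z'=z^\circ$. Otherwise we verify the hypothesis of Lemma 2.5. Let $z$ locally minimize $g+\eta\|\cdot-z\|$ on $F_0$, with $\gamma=g(z)>0$ small. We may assume $\eta^2\le\mu\gamma$, since otherwise $\gamma^{1-1/R}\le\gamma^{1/2}\le C\eta$.

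For each $i\ne0$ with $g_i(z)=\gamma$, choose a saddle point $(\sigma^i,z^i)\in\Delta\times F_i$ of $\sigma^T(f(z)-f(\cdot))$. Then

$$f_j(z)-f_j(z^i)=\gamma\qquad(j\in\operatorname{supp}\sigma^i).\tag{3.8}$$

Let $E_i$ be the affine hull of the smallest face of $F_i$ containing $z^i$, so that $z^i=z_{E_i}(\sigma^i)$. Define $E_0$ in the same way from $F_0$ and $z$.

The smooth function $(\sigma^i)^T(f(\cdot)-f(z^i))$ majorizes $g_i$ and agrees with it at $z$. Thus $z$ locally minimizes, on $E_0$, the maximum of these functions plus $\eta\|\cdot-z\|$. It follows that for some convex combination $\tau=\sum_i\lambda_i\sigma^i$, the component of $\nabla f(z)\tau$ along $E_0$ has norm at most $\eta$. Carathéodory's theorem in $\Delta$ leaves at most $\rho$ terms in this combination. Strong convexity gives

$$\|z-z_{E_0}(\tau)\|\le\eta/\mu,\qquad0\le\tau^Tf(z)-V_{E_0}(\tau)\le\eta^2/(2\mu).\tag{3.9}$$

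Consider

$$\Lambda(\lambda,\sigma)=V_{E_0}\Big(\sum_i\lambda_i\sigma^i\Big)-\sum_i\lambda_iV_{E_i}(\sigma^i),$$

where $\lambda$ varies in its simplex and each $\sigma^i$ in the face of $\Delta$ determined by its present support. This product of simplices has dimension at most $\rho s-1$. The numerator of $\Lambda$ has degree at most $(\rho+2)n+2$, and its denominator is positive on the product.

At the present point, (3.8) and (3.9) give $\gamma/2\le\Lambda\le\gamma$ and

$$\frac{\partial\Lambda}{\partial\lambda_i}=\gamma+O(\eta),\qquad\frac{\partial\Lambda}{\partial\sigma_j^i}=\lambda_i\gamma+O(\eta)\quad(j\in\operatorname{supp}\sigma^i).$$

The gradient along the product of simplices is therefore $O(\eta)$. Only finitely many choices of faces and supports occur, so Lemma 2.4 yields $\gamma^{1-1/R}\le C\eta$. This proves (3.7).

*The branch $F_0$.* By Lipschitz continuity, $g_0(z')\le C\delta^{1/R}$. Let $z''$ attain the maximum defining $g_0(z')$. The maximized function is strongly concave and vanishes at $z'$, so

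$$\tfrac\mu2\|z''-z'\|^2\le g_0(z').$$

Since $f(z'')\le f(z')$, we have $g(z'')\le0$. Maximality gives $g_0(z'')\le0$. Hence $z''\in\bar S_o(P)$ and $\|z^Q-z''\|\le C\delta^{1/(2R)}$. Finally, $2R\le(15\rho n)^{\rho s-1}$. □

**Corollary 3.7.** *Let $m\ge1$, $s\ge2$ and $\rho=\min\{2^m-1,s\}$.*

*(i) $c_sn^{s-1}\le L_o(n,1,s)\le C_sn^{s-1}$.*

*(ii) If $s>2^{m+1}$, then $c_sn^{\rho(s-2\rho-1)}\le L_o(n,m,s)\le C_sn^{\rho s-1}$.*

*(iii) If $n\ge10^5s$, then $(n/s)^{\rho s/128}\le L_o(n,m,s)\le n^{3\rho s}$. In particular, with absolute implied constants,*

$$L_o(n,m,s)=n^{\Theta(s\min\{s,2^m\})}\qquad(n\ge10^5s^2).$$

*Proof.* The upper bounds follow from Theorem 3.6. For (i), apply Theorem 3.3 with $k=s-1$. For (ii), apply Theorem 3.5 with $r=\rho$, $p=1$ and $q=s-2\rho-1$. In both cases take $d$ as large as $n$ permits. Small $n$ is covered by $L_o\ge1$.

For (iii), put $d=\lfloor n/(160s)\rfloor\ge(n/s)^{1/2}$. If $s\ge5$, apply Theorem 3.5 with

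$$q=2,\qquad p=\lfloor(s-1)/4\rfloor\ge s/8,\qquad r=\min\{2^m-1,p\}\ge\rho/8.$$

This gives $L_o\ge d^{rp}\ge d^{\rho s/64}$. If $s\le4$, Theorem 3.3 gives $L_o\ge d\ge d^{\rho s/64}$. □

### 3.2 Stationary points

Stationarity involves no comparison between distant branches, and the dependence on $m$ disappears.

**Theorem 3.8.** *For $m\ge1$ and $s\ge2$,*

$$c_sn^{s-1}\le L_s(n,m,s)\le(n+1)(6n+3)^{s-2}.$$

*Proof.* *Upper bound.* Let $\delta=\mathbf D^\#(Q,P)$ be small, and let $z\in S_s(Q)$ have bounded multipliers $(\tau,u,v)$. For each $i$, select a valid alternative in (2.1).

Let $F$ consist of the points of the smallest face of $Z$ containing $z$ at which $G^P,H^P$ satisfy the selected conditions. Let $\mathcal C$ be the polyhedral cone of vectors $\nabla G^Pu'+\nabla H^Pv'-\zeta$, where $u',v'$ satisfy the selected conditions and $\zeta\in\mathcal N_Z(z)$. There are finitely many pairs $(F,\mathcal C)$. By compactness, $F\ne\emptyset$ for small $\delta$.

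Hoffman's error bound for linear systems gives $\operatorname{dist}(z,F)=O(\delta)$. Assumption 2.2 gives $\operatorname{dist}(\nabla f(z)\tau,\mathcal C)=O(\delta)$. Since $\mathcal C$ is orthogonal to $E=\operatorname{aff}F$, strong convexity yields $\|z-z_E(\tau)\|=O(\delta)$.

The conditions

$$\sigma\in\Delta,\qquad z_E(\sigma)\in F,\qquad\nabla f(z_E(\sigma))\sigma\in\mathcal C$$

imply $z_E(\sigma)\in S_s(P)$. Clearing denominators in the last two, we obtain finitely many inequalities $p_\iota(\sigma)\le0$ of degree at most $n+1$ on $\operatorname{aff}\Delta$. Put $g=\sum_\iota(p_\iota)_+^2$. Then $g(\tau)=O(\delta^2)$, and $g$ is $C^1$ with compact sublevel sets.

At each point, the value and gradient of $g$ agree with those of one of the finitely many polynomials $\sum_{\iota\in I}p_\iota^2$. Lemmas 2.4 and 2.5, with $R=R(s-1,2n+2)$, therefore give a zero of $g$ within $O(\delta^{2/R})$ of $\tau$. As $z_E$ is Lipschitz on $\Delta$, the upper bound follows.

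*Lower bound.* Take $k=s-1$ and the data of (3.4). In the variables $(x,y,t,w)$, with the single pair $0\le x\perp y\ge0$, put

$$f_a=\tfrac12\|t\|^2-a^Tt+\sum_\iota\Big(\tfrac12\alpha_\iota(a)w_\iota^2-(1-\varepsilon_\iota x)\ell_\iota(a)w_\iota\Big)+Kx^2+\tfrac12(y-1)^2.$$

The objectives are $f_a-\xi x$ for the vertices $a$ of $\Sigma$. They are strongly convex when $2K>\sum_\iota\ell_\iota^2/\alpha_\iota$ on $\Sigma$. Let $Z$ be a cube whose interior contains the minimizers of $f_a-\delta x$ on $\{x=0\}$ and on $\{y=0\}$, for all $a\in\Sigma$ and $|\delta|\le1$.

The third alternative in (2.1) is impossible, because it would give $v=-1$. The first forces $y=1$. The second describes exactly those minimizers on $\{y=0\}$ that have $x\ge0$. The minimizer on $\{y=0\}$ satisfies

$$t=a,\qquad x=\frac{\delta-\psi(a)}{2K-\sum_\iota\ell_\iota(a)^2/\alpha_\iota(a)}.$$

Thus the $t$-components of the stationary points with $y=0$ form the set $\{a\in\Sigma:\psi(a)\le\delta\}$. This set is $\{0\}$ for $\delta=0$, and it contains $(\epsilon,\epsilon^d,\dots,\epsilon^{d^{k-1}})$ when $\delta=C\epsilon^{2d^k}$. For small $\delta>0$ we conclude that

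$$\mathbb D(S_s(P_\delta),S_s(P_0))\ge c\,\delta^{1/(2d^k)}.\tag{3.10}$$

The multipliers are bounded, and there are $2k(d+1)+2$ variables. Taking $d$ as large as possible gives the lower bound. □

**Remark 3.9.** (i) For $m=2$ and $s=11$, Corollary 3.7 gives $L_o\ge cn^{12}$, whereas $L_s=O(n^{10})$. For fixed $m$ and large $s$, the ratio of the two powers of $n$ tends to $2^m-1$.

(ii) The examples of Proposition 3.2 satisfy the error bound in [11, Assumption 3.1]. Indeed, $|\min\{x_l,1-x_l\}|=\operatorname{dist}(x_l,\{0,1\})$, and rounding $x$ requires at most a proportional increase of $\lambda$. They therefore meet the hypotheses of [11, Theorem 3.5], whose upper semi-continuity assertion is the one quantified here.

That theorem also asserts lower semi-continuity of $S_o$, which needs a further hypothesis. In Theorem 3.3 we have $g\ge0=g(0)$. Hence $B_0$ contains a Pareto point for $\delta=0$ and none for $\delta<0$.

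(iii) We have not determined the exact power of $n$ in $L_o$ for $m\ge2$. The powers in Corollary 3.7(ii) have ratio tending to one when $2^m=o(s)$. In general our bounds agree only up to a constant factor in the power.

## 4 Empirical Probability Measure

Let $P^N$ be the empirical measure of $N$ independent samples. Exponential convergence of SAA was proved in [4] for optimal solutions of stochastic multiobjective problems, and in [11, Theorem 4.2] for M-stationary points of (1.1). Under metric regularity and sub-Gaussian conditions, the bound in [11] has the form $C(\epsilon)e^{-N\beta(\epsilon)}$ with $\beta(\epsilon)$ of order $\epsilon^2$. Our examples satisfy its moment and Lipschitz conditions, because $\xi$ and $Z$ are bounded.

**Theorem 4.1.** *For an $L$-example sampled from $P_0$, put $d_N=\mathbb D(S_o(P^N),S_o(P_0))$, and let $c$ be as in (3.1). Then*

$$\liminf_{N\to\infty}\operatorname{Prob}\{d_N\ge cN^{-1/(2L)}\}\ge0.15,$$

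*and for every sufficiently small $\epsilon>0$,*

$$\liminf_{N\to\infty}\frac1N\log\operatorname{Prob}\{d_N\ge\epsilon\}\ge-(\epsilon/c)^{2L}.$$

*The same holds for the M-stationary sets of the example in Theorem 3.8, with $L=2d^{s-1}$ and $c$ as in (3.10).*

*Proof.* We have $P^N=P_{\bar\xi_N}$, where $\bar\xi_N$ is the sample mean. By the central limit theorem, $\operatorname{Prob}\{N^{-1/2}\le\bar\xi_N\le\delta_0\}$ tends to the standard normal tail at $1$, which exceeds $0.15$. Together with (3.1), this gives the first assertion.

For the second, put $x=(\epsilon/c)^L<\delta_0$. The event $\{x<\bar\xi_N<\delta_0\}$ implies $d_N\ge\epsilon$. By Cramér's theorem, its exponential rate is

$$\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\le x^2.$$

For stationary points, use (3.10) in place of (3.1). □

In these examples, every bound of the form $C(\epsilon)e^{-N\beta(\epsilon)}$ must therefore have $\beta(\epsilon)=O(\epsilon^{2L})$. In particular, the quadratic rate in [11] does not survive the removal of metric regularity.

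Conversely, consider a problem of type $(n,m,s)$ that satisfies Assumption 2.1 and for which $\sqrt N\,\mathbf D_o(P^N,P)$ is bounded in probability. By Theorem 3.6, $\mathbb D(S_o(P^N),\bar S_o(P))$ is $O(N^{-1/(2L)})$ in probability, with $L=(15\rho n)^{\rho s-1}$. For $n\ge10^5s^2$, the worst SAA rate over this class is thus $N^{-\alpha}$ with

$$\alpha=n^{-\Theta(s\min\{s,2^m\})}.$$
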